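# Locally Private Single-Qubit Measurements Can Require Exponentially Many Gates to Simulate with Quantum Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally differentially private measurements and quantum statistical queries simulate each other with polynomial overhead in copies and queries. We ask whether this equivalence also preserves the number of quantum gates, and prove unconditionally that it does not. We exhibit a Boolean concept class on $O(k)$ bits that is learnable from $O(k/\epsilon^2)$ quantum examples under pure $\epsilon$-local privacy. The protocol is non-interactive and uses only single-qubit $X$ and $Z$ measurements and classical processing. A statistical query learner for the same class needs $2^{\Omega(k)}$ queries, tolerance $2^{-\Omega(k)}$, or $2^{\Omega(k)}$ quantum operations in some query. This holds even if an unbounded classical computer chooses each gate from earlier measurement outcomes. Assuming injective one-way functions, a superpolynomial separation also holds with parties whose classical processing takes polynomial time.

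## 1 Introduction

On present quantum devices, entangling gates are scarce and classical computation is comparatively cheap. Many learning methods therefore pair a simple measurement with elaborate classical processing. The quantum statistical query (QSQ) model [3, 4] was introduced with such devices in mind. Its learner is classical and sees only approximate expectation values of efficiently implementable measurements.

Local differential privacy (LDP) restricts a learner for a different reason. Each copy of the state belongs to a party who releases only a measurement outcome whose distribution depends weakly on that copy [5]. Extending a classical theorem of Kasiviswanathan et al. [2], Angrisani and Kashefi [1] proved that the two restrictions are polynomially equivalent.

Their equivalence counts copies and queries. One direction also preserves gates, because a query is made private by adding classical noise to its outcome. In the other direction, the simulator queries a rescaled POVM element of the private measurement, and no circuit for that observable is provided. This leads to our question:

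*If a task can be solved under local privacy on weak quantum hardware, can it be solved with statistical queries on comparable hardware?*

We treat classical computation as free on both sides. For classical data the answer is then yes, since a query can read its input and do the rest classically. Any obstruction must be quantum.

**Our contribution.** We show that the overhead can be exponential. In Section 3 we give a concept class on $O(k)$ bits and an $\epsilon$-LDP protocol that learns it from $O(k/\epsilon^2)$ quantum examples with no entangling gates. In Section 4 we prove that the class cannot be learned, even weakly, with $2^{k/32}$ queries of tolerance $2^{-k/32}$ that each use $2^{k/32}$ quantum operations.

Any query on $O(k)$ qubits can be implemented with $2^{O(k)}$ gates, so the bound is optimal up to the constant in the exponent. It also covers protocols in which each party sends at most $k/32$ bits. The compression of private messages to one bit [6] therefore has no gate-efficient quantum analog.

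The class is specified by a random table, which each party consults twice. In Section 5 we replace the table by a one-way function. Only that section uses an unproven assumption.

**Related work.** The classical equivalence is time-efficient for *transparent* randomizers, whose output probabilities are efficiently computable [2]. Bun and Zhandry [7] used cryptography to separate efficient from inefficient statistical query learning. Recent work on quantum local privacy [8, 9] bounds copy complexity. The QSQ lower bounds of [4] hold for all observables, so they transfer to LDP measurements and cannot separate the two models.

Gate lower bounds for measuring random states usually come from counting strategies, as in [10]. This requires a classical controller of bounded size. An unbounded controller has doubly exponentially many strategies, and we show that it suffices to count individual computation paths instead. Examining intermediate stages of a measurement is an idea from the study of nonlocality without entanglement [11, 12].

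Our phase states have the form studied by Mutreja and Zhandry [13]. Our measurement is the hidden matching measurement [14], implemented qubit by qubit using minimal codewords [15]. Lemma 4.2 is related to subspace embeddings for TensorSketch [16].

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean or Hilbert–Schmidt norm. Addition and inner products of bit strings are over $\mathbb F_2$.

### 2.1 Local privacy and statistical queries

A POVM $(M_w)$ is *$\epsilon$-LDP* if $\mathrm{Tr}(M_w\rho)\le e^\epsilon\,\mathrm{Tr}(M_w\sigma)$ for every outcome $w$ and **all** states $\rho,\sigma$. In an LDP protocol, each party applies such a measurement to its own copy of the unknown state and sends the outcome to a curator.

A *query* is an observable $M$ with $\|M\|\le1$. A QSQ oracle of tolerance $\tau$ may answer with any number within $\tau$ of $\mathrm{Tr}(M\rho)$. A learner must succeed against every such oracle.

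The *quantum example* of a Boolean function $c$ under a distribution $\mathcal D$ is $\sum_x\sqrt{\mathcal D(x)}\,|x\rangle|c(x)\rangle$.

### 2.2 Adaptive circuits

**Definition 2.1.** A *$G$-step measurement* acts on the input and on ancilla qubits initialized to $|0\rangle$. In each of at most $G$ steps, a classical controller either applies an arbitrary two-qubit gate or measures one qubit in the computational basis. Its choices and its final output are arbitrary randomized functions of the earlier outcomes. If the output lies in $[-1,1]$, its expectation defines a *$G$-step query*.

The controller's size and running time are unrestricted. In particular, it may know the entire concept class.

### 2.3 Probabilistic tools

Besides the Chernoff and Hoeffding bounds, we use two results.

*Bonami's lemma* [17, Chapter 9]. A real polynomial $g$ of degree at most two in independent uniform signs satisfies $\mathbb E g^4\le81(\mathbb E g^2)^2$.

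*Talagrand's inequality* [18, Section 4.1]. Let $\pi$ have independent coordinates. For a set $\mathcal A$ of possible values of $\pi$, define
$$\mathrm{dist}(\pi,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\pi'\in\mathcal A}\ \sum_{z:\,\pi(z)\ne\pi'(z)}\alpha_z .$$
Then $\Pr[\mathcal A]\cdot\Pr[\mathrm{dist}(\pi,\mathcal A)\ge u]\le e^{-u^2/4}$ for all $u\ge0$.

## 3 Private learning with single-qubit measurements

### 3.1 The concept class

For $n\ge3$, fix a linear map $\Gamma:\mathbb F_2^n\to\mathbb F_2^{16n}$ such that, for all $e,e',f$,
$$f\notin\mathrm{span}(e,e')\quad\Longrightarrow\quad \exists i:\ (\Gamma e)_i=(\Gamma e')_i=0,\ \ (\Gamma f)_i=1. \tag{1}$$
It suffices to check linearly independent triples, so a random map fails with probability at most $2^{3n}(7/8)^{16n}<1$. Taking $e=e'=0$ shows that $\Gamma$ is injective.

Let $\pi:\mathbb F_2^n\to\mathbb F_2^k$ be a public function, and let $\mathcal D$ be uniform on the image of $\Gamma$. For each nonzero $s\in\mathbb F_2^k$, define the concept
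$$c_s(\Gamma z)=s\cdot\pi(z),$$
extended by zero outside the image. Its quantum example is
$$|\psi_s\rangle=\frac{|\phi_0\rangle|+\rangle+|\phi_s\rangle|-\rangle}{\sqrt2},\qquad |\phi_s\rangle=2^{-n/2}\sum_z(-1)^{s\cdot\pi(z)}|\Gamma z\rangle. \tag{2}$$
Let $\mu$ be the distribution of $\pi(z)$ for uniform $z$. For $y$ in its support, let $|\chi_y\rangle$ be the uniform superposition of the strings $\Gamma z$ with $\pi(z)=y$. These vectors are orthonormal, and
$$|\phi_s\rangle=\sum_y\sqrt{\mu(y)}\,(-1)^{s\cdot y}|\chi_y\rangle. \tag{3}$$

### 3.2 The protocol

Put $L=\max\{3,\max_y|\pi^{-1}(y)|\}$ and choose any $K\ge8L\,2^{k-n}$. Let $\nu$ give mass $1/2$ to a symbol $\bot$ and mass $2^{-k-2}$ to each element of $\mathbb F_2^k\times\mathbb F_2$.

> **Algorithm 1. One party's measurement**
>
> **Input:** a state of $16n$ data qubits and one label qubit.
> **Output:** $\bot$ or a pair $(a,b)$.
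>
> 1. Draw a uniform nonzero $e\in\mathbb F_2^n$, and let $I=\mathrm{supp}(\Gamma e)$.
> 2. Measure the label and the qubits in $I$ in the $X$ basis, and the other qubits in the $Z$ basis. Let $b$ be the parity of the number of "$-$" outcomes in $I$.
> 3. If the label outcome is "$-$" and some $\Gamma z$ agrees with the $Z$ outcomes, set $r=(\pi(z)+\pi(z+e),\,b)$. Otherwise set $r=\bot$.
> 4. With probability $p=(e^\epsilon-1)/(e^\epsilon-1+K)$, release $r$. Otherwise release a sample from $\nu$.

By (1), the string $z$ in Step 3 is unique up to adding $e$, so $r$ is well defined.

**Lemma 3.1.** *Algorithm 1 is $\epsilon$-LDP.*

*Proof.* Fix any $x\in\mathbb F_2^{16n}$. Call a pair $\{z,z+e\}$, with $e\neq0$, *compatible* if $\Gamma z$ agrees with $x$ outside $\mathrm{supp}(\Gamma e)$. Its *value* is $\pi(z)+\pi(z+e)$.

Suppose that $\{z,z+e\}$ and $\{z',z'+e'\}$ are both compatible. Then $\Gamma(z+z')$ vanishes wherever $\Gamma e$ and $\Gamma e'$ both vanish. By (1), $z+z'\in\mathrm{span}(e,e')$, so the two pairs intersect. A pairwise intersecting family of pairs either is a triangle or has a common point. In both cases at most $L$ compatible pairs have any given value $a$.

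The POVM element of the event $r=(a,b)$ is dominated by the element of the event that the $Z$ outcomes determine a pair of value $a$. The latter is diagonal, with entries at most
$$L/(2^n-1)\le K\nu(a,b).$$
The element of $r=\bot$ is at most $\mathbb 1\le K\nu(\bot)\mathbb 1$. After Step 4, every POVM element therefore satisfies
$$(1-p)\,\nu(w)\mathbb 1\le M_w\le(1-p+pK)\,\nu(w)\mathbb 1 .$$
The ratio of these bounds is $e^\epsilon$. ∎

Until Section 5, let $k$ be a large multiple of four, and set
$$n=k+\lceil\log_2k\rceil+2,\qquad d=2^n,\qquad \lambda=2^{n-k}\in[4k,8k).$$
We choose $\pi$ uniformly at random and call it *balanced* if every fiber has size at most $2\lambda$. By the Chernoff bound, this fails with probability at most $2^ke^{-4k/3}$. For balanced $\pi$ we can take $K=16$.

**Theorem 3.1.** *With probability $1-2^{-\Omega(k)}$ over $\pi$, the following holds for all $\epsilon\in(0,1]$ and all $s\neq0$. Algorithm 1 with $K=16$ is $\epsilon$-LDP, and its outputs on $O(k/\epsilon^2)$ copies of $|\psi_s\rangle$ determine $s$ with probability at least $1-2^{-k}$.*

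*Proof.* Assume that $\pi$ is balanced. By Hoeffding's inequality and a union bound, we may also assume that $|\mathbb E_z(-1)^{\delta\cdot\pi(z)}|\le1/2$ for every $\delta\ne0$.

With probability $1/2$ the label outcome is "$-$", which leaves $|\phi_s\rangle$. The $Z$ measurements then select a uniform pair $\{z,z+e\}$ of distinct points. If its value is $a$, the remaining state is proportional to
$$|\Gamma z\rangle+(-1)^{s\cdot a}|\Gamma z+\Gamma e\rangle .$$
This is an eigenvector of $\prod_{i\in I}X_i$ with eigenvalue $(-1)^{s\cdot a}$, so $b=s\cdot a$. Our assumption on $\pi$ gives
$$\Pr[\delta\cdot a=1\mid r\ne\bot]\ge3/8\qquad\text{for all }\delta\ne0. \tag{4}$$

The curator outputs the candidate $s'$ that maximizes $\sum(-1)^{b+s'\cdot a}$, summed over the messages other than $\bot$. For $s'\ne s$, each party contributes to the score of $s$ minus the score of $s'$ an independent variable in $[-2,2]$. Its mean is at least $3p/8$. With $m$ parties, the failure probability is thus at most $2^k\exp(-9mp^2/512)$. Take $m=\lceil120k/p^2\rceil$ and note that $p\ge\epsilon/17$. ∎

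By [1, Theorem 4.2], the class is also learnable with polynomially many unrestricted queries of inverse-polynomial tolerance. We next bound the cost of implementing such queries.

## 4 Statistical queries need exponentially many gates

A party obtains $s\cdot a$ for a random $a$ that it does not control. A useful query could fix $a$ in advance and measure in a basis of pairs with value $a$. Each vector of that basis is a stabilizer state, so the complexity of individual outcomes gives no lower bound. We must use the fact that a circuit reaches its outcome gradually.

### 4.1 An inequality for adaptive measurements

A *measurement tree* of depth $G$ on $\mathbb C^d$ has all its leaves at depth $G$, and each internal node has one or two children. Every node $v$ carries a nonzero operator $E_v\ge0$. The root carries $\mathbb 1$, and each internal operator is the sum of those of its children.

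Fix $0<R\le d$ and write $\omega_v=E_v/\mathrm{Tr}E_v$. Let $\Pi_v$ project onto the span of all eigenvectors with eigenvalue greater than $1/R$ of the states $\omega_u$, where $u$ runs along the path from the root to $v$. Then $\Pi_{\rm root}=0$ and $\mathrm{rank}\,\Pi_v<GR$. For a leaf $\ell$, define the matrix space
$$\mathcal Y_\ell=\mathrm{span}\big(\{\omega_\ell\}\cup\{\Pi_\ell Y\Pi_\ell:Y\in\mathbb C^{d\times d}\}\big).$$
This space depends only on the operators along the path to $\ell$.

**Lemma 4.1.** *Let $H$ be Hermitian. Suppose that $|\mathrm{Tr}(HY)|\le\Delta\|Y\|_2$ for every leaf $\ell$ and every $Y\in\mathcal Y_\ell$. Then*
$$\frac1d\sum_\ell|\mathrm{Tr}(HE_\ell)|\le(2G+1)\,\Delta\sqrt{2/R}.$$

*Proof.* Draw a path $v_0,\dots,v_G$ that visits each node $v$ with probability $\mathrm{Tr}E_v/d$. Write $\omega_t$ and $\Pi_t$ for the operators at $v_t$. Then $(\omega_t)$ is a martingale, and the left-hand side equals $\mathbb E|\mathrm{Tr}(H\omega_G)|$.

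The projectors increase along the path. With $Q_t=\Pi_t-\Pi_{t-1}$, telescoping gives
$$\mathrm{Tr}(H\omega_G)=\mathrm{Tr}\big(H(\omega_G-\Pi_G\omega_G\Pi_G)\big)+\sum_{t=1}^G\mathrm{Tr}\big(\omega_G(Q_tH\Pi_t+\Pi_{t-1}HQ_t)\big). \tag{5}$$

The range of $\mathbb 1-\Pi_G$ is orthogonal to every eigenvector of $\omega_G$ with eigenvalue above $1/R$. Hence
$$\|\omega_G-\Pi_G\omega_G\Pi_G\|_2^2\le2\,\mathrm{Tr}\big((\mathbb 1-\Pi_G)\omega_G^2\big)\le2/R .$$
So the first term of (5) has modulus at most $\Delta\sqrt{2/R}$.

Now fix $t$, and let $B$ be either $Q_tH\Pi_t$ or $Q_tH\Pi_{t-1}$. This matrix is determined by $v_t$. The hypothesis with $Y=\Pi_GH\Pi_G$ gives $\|B\|_2\le\|\Pi_GH\Pi_G\|_2\le\Delta$.

Every state $\omega$ satisfies $|\mathrm{Tr}(\omega B)|^2\le\mathrm{Tr}(\omega BB^\dagger)$. Jensen's inequality and the martingale property therefore yield
$$\mathbb E\big[\,|\mathrm{Tr}(\omega_GB)|\ \big|\ v_t\big]\le\sqrt{\mathrm{Tr}(\omega_tBB^\dagger)}\le\Delta\,\|Q_t\omega_tQ_t\|^{1/2}.$$

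Let $p_t$ be the conditional probability of the step from $v_{t-1}$ to $v_t$. Then $\omega_t\le\omega_{t-1}/p_t$. Since $Q_t\Pi_{t-1}=0$, we also have $\|Q_t\omega_{t-1}Q_t\|\le1/R$. Finally, $\mathbb E\,p_t^{-1/2}\le\sqrt2$, because a node has at most two children. Together these give
$$\mathbb E|\mathrm{Tr}(\omega_GB)|\le\Delta\sqrt{2/R}.$$
Up to complex conjugation, the sum in (5) consists of $2G$ such terms. ∎

### 4.2 Concentration on a fixed matrix space

Let $\xi_s\in\{\pm1\}^d$ have entries $(-1)^{s\cdot\pi(z)}$. Throughout this section, $s$ is uniform over the nonzero strings. For a linear space $\mathcal Y$ of complex $d\times d$ matrices, define
$$\Delta_\pi(\mathcal Y)=\max_{Y\in\mathcal Y,\ \|Y\|_2\le1}\sqrt{\mathrm{Var}_s\big(\xi_s^{\mathsf T}Y\xi_s\big)}.$$

**Lemma 4.2.** *Fix $\mathcal Y$ with $\dim\mathcal Y\le2^{k/2}$. For all $u\ge0$,*
$$\Pr_\pi\big[\pi\text{ is balanced and }\Delta_\pi(\mathcal Y)\ge7+8u\sqrt\lambda\big]\le2e^{-u^2/4}.$$

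*Proof.* Let $\mathcal A$ be the set of balanced $\pi$ with $\Delta_\pi(\mathcal Y)\le7$. We first show that $\Pr[\mathcal A]\ge1/2$.

Choose an orthonormal basis $Y_1,\dots,Y_D$ of $\mathcal Y$, and set
$$g(\xi)=\big(\xi^{\mathsf T}Y_i\xi-\mathrm{Tr}Y_i\big)_{i\le D}.$$
For a uniform sign vector $\xi$ and any matrix $Y$,
$$\mathbb E|\xi^{\mathsf T}Y\xi-\mathrm{Tr}Y|^2=\sum_{z<z'}|Y_{zz'}+Y_{z'z}|^2\le2\|Y\|_2^2 .$$
Thus $\Sigma=\mathbb E\,gg^\dagger$ has norm at most $2$. Applying Bonami's lemma to the real and imaginary parts of each coordinate, and then the triangle inequality in $L^2$, gives $\mathbb E\|g\|_2^4\le(18D)^2$.

For random $\pi$, the vectors $\xi_s$ with $s\ne0$ are uniform and pairwise independent. So $\widehat\Sigma=\mathbb E_s\,g(\xi_s)g(\xi_s)^\dagger$ satisfies
$$\mathbb E_\pi\|\widehat\Sigma-\Sigma\|_2^2\le\frac{324D^2}{2^k-1}\le648 .$$
By Markov's inequality, with probability at least $2/3$ we have $\Delta_\pi(\mathcal Y)^2\le\|\widehat\Sigma\|\le2+45<49$. Since $\pi$ is balanced with probability at least $5/6$, the claim follows.

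Now let $\pi$ be balanced with $\Delta_\pi(\mathcal Y)\ge7+8u\sqrt\lambda$. Choose $Y\in\mathcal Y$ with $\|Y\|_2=1$, and a function $x$ with $\mathbb E_sx(s)=0$ and $\mathbb E_s|x(s)|^2=1$, such that
$$\Delta_\pi(\mathcal Y)=\big|\mathbb E_s\,x(s)\,\xi_s^{\mathsf T}Y\xi_s\big|=\Big|\sum_{z,z'}Y_{zz'}\,\widehat x\big(\pi(z)+\pi(z')\big)\Big|. \tag{6}$$
Here $\widehat x(a)=\mathbb E_s\,x(s)(-1)^{s\cdot a}$. Parseval's identity gives $\sum_a|\widehat x(a)|^2=2^k/(2^k-1)\le2$. For any balanced function in the role of $\pi$, each row and column of the matrix $\big(\widehat x(\pi(z)+\pi(z'))\big)_{z,z'}$ therefore has norm at most $2\sqrt\lambda$.

Replace $\pi$ by any $\pi'\in\mathcal A$, keeping $x$ and $Y$ fixed. The right-hand side of (6) becomes at most $7$. The $(z,z')$ term changes only if $\pi$ and $\pi'$ differ at $z$ or at $z'$. Applying Cauchy–Schwarz to the affected rows and columns gives
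$$8u\sqrt\lambda\le4\sqrt\lambda\sum_{z:\,\pi(z)\ne\pi'(z)}\big(\|Y_{z,\cdot}\|_2+\|Y_{\cdot,z}\|_2\big).$$
The weights $\alpha_z=(\|Y_{z,\cdot}\|_2+\|Y_{\cdot,z}\|_2)/2$ do not depend on $\pi'$ and satisfy $\|\alpha\|_2\le1$. Hence $\mathrm{dist}(\pi,\mathcal A)\ge u$, and Talagrand's inequality completes the proof. ∎

### 4.3 The separation

**Theorem 4.1.** *There is an absolute constant $C$ such that, with probability $1-2^{-\Omega(k)}$ over $\pi$, every $G\geq1$ and every $G$-step query $M$ satisfy*
$$\mathrm{Var}_s\,\langle\psi_s|M|\psi_s\rangle\le C\,k^2G^4\,2^{-k/4}.$$
*The query may depend arbitrarily on $\pi$.*

*Proof.* We may assume that $G\le2^k$, since otherwise the bound is trivial. By convexity, we may assume that the controller is deterministic. Pad every run to exactly $G$ steps with identity gates.

Fix a $4^{-k}$-net of the two-qubit unitaries in operator norm, of size $2^{O(k)}$. Rounding every gate to the net changes each step, viewed as an isometry controlled on the earlier outcomes, by at most $4^{-k}$. The query's expectation then changes by at most $2G4^{-k}\le2^{1-k}$. It therefore suffices to treat gates from the net.

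*Choice of $\pi$.* A *history* is a sequence of $G$ operations together with their outcomes. If we number the ancillas in order of first use, there are $2^{O(kG)}$ histories.

Let $J$ be the isometry $|z\rangle\mapsto|\Gamma z\rangle|-\rangle|0\cdots0\rangle$ on $\mathbb C^d$. Each prefix $v$ of a history defines $E_v=J^\dagger T_v^\dagger T_vJ$, where $T_v$ is the product of its gates and projectors. Discard the histories whose final operator is zero.

Put $R=2^{k/4}/G$. Each remaining history $\ell$ defines a space $\mathcal Y_\ell$ as in Section 4.1. This space **does not depend on $\pi$**, and its dimension is at most $(2^{k/4}-1)^2+1\le2^{k/2}$.

Apply Lemma 4.2 with $u$ a sufficiently large constant multiple of $\sqrt{kG}$, and take a union bound over all histories and all $G\le2^k$. With probability $1-2^{-\Omega(k)}$, the function $\pi$ is balanced and
$$\Delta_\pi(\mathcal Y_\ell)=O(k\sqrt G)\quad\text{for every history $\ell$ of every length }G\le 2^k. \tag{7}$$
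Fix such a $\pi$, and then fix the query.

*Removing the label.* By (3) and balance,
$$\mathbb E_s|\phi_s\rangle\langle\phi_s|\le2\sum_y\mu(y)|\chi_y\rangle\langle\chi_y|\le4\cdot2^{-k}\,\mathbb 1. \tag{8}$$
By (2), $\langle\psi_s|M|\psi_s\rangle$ is a constant plus
$$\mathrm{Re}\langle\phi_0,+|M|\phi_s,-\rangle+\tfrac12t(s),\qquad t(s)=\langle\phi_s,-|M|\phi_s,-\rangle .$$
By (8), the first summand has variance at most $4\cdot2^{-k}$. It remains to bound the variance of $t$, which we may assume is nonzero.

*Applying Lemma 4.1.* The histories that the controller can produce form a measurement tree. Writing $o_\ell\in[-1,1]$ for its output at the leaf $\ell$, we have
$$t(s)=\frac1d\sum_\ell o_\ell\,\xi_s^{\mathsf T}E_\ell\,\xi_s .$$
Let $x=(t-\mathbb Et)/\sqrt{\mathrm{Var}\,t}$ and $H=\mathbb E_s\,x(s)\,\xi_s\xi_s^{\mathsf T}$. Cauchy–Schwarz gives $|\mathrm{Tr}(HY)|\le\Delta_\pi(\mathcal Y_\ell)\|Y\|_2$ for $Y\in\mathcal Y_\ell$. Lemma 4.1 and (7) now yield
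$$\sqrt{\mathrm{Var}\,t}=\mathbb E_s\,x(s)t(s)\le\frac1d\sum_\ell|\mathrm{Tr}(HE_\ell)|\le(2G+1)\cdot O(k\sqrt G)\cdot\sqrt{2G}\;2^{-k/8}.$$
Squaring proves the theorem. ∎

We say that a hypothesis *weakly learns* $c_s$ if its error under $\mathcal D$ is at most $1/2-2^{-k/4}$.

**Corollary 4.1.** *For all but a $2^{-\Omega(k)}$ fraction of functions $\pi$, the class $\{c_s\}$ has the following properties, where $\Lambda=2^{k/32}$.*

1. *For every $\epsilon\in(0,1]$, it is exactly learnable by a non-interactive $\epsilon$-LDP protocol with $O(k/\epsilon^2)$ parties who perform only single-qubit $X$ and $Z$ measurements.*
2. *Consider a learner making at most $\Lambda$ adaptive queries, each with at most $\Lambda$ steps and tolerance at least $1/\Lambda$. Against some valid oracle, it weakly learns a random $c_s$ with probability at most $2^{-\Omega(k)}$.*
3. *The same bound holds for every sequential protocol, private or not, in which at most $\Lambda$ parties each perform a $\Lambda$-step measurement and send at most $k/32$ bits.*

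*Proof.* Part 1 is Theorem 3.1. By Theorem 4.1, every $\Lambda$-step query has variance at most $V=2^{-k/9}$ for large $k$. By (8), the correlation of any fixed hypothesis with $c_s$ has mean square at most $4\cdot2^{-k}$. Such a hypothesis therefore weakly learns at most a $2^{-k/2}$ fraction of the concepts.

Lemma A.1 bounds the additional success probability by $\Lambda^3V$ in Part 2 and by $\Lambda^{3/2}\sqrt V$ in Part 3. Both quantities are $2^{-\Omega(k)}$. ∎

The messages of Algorithm 1 have $k+2$ bits, so the bound on message length in Part 3 is tight up to a constant factor.

## 5 A separation with polynomial-time parties

We now charge both sides for the classical processing of each measurement. Assume that there is an injective polynomial-time function $f$ on $k$-bit inputs that polynomial-size quantum circuits invert with only negligible probability.

Let $n=k$ and $\pi=h\circ f$, where $h$ is a $k$-wise independent hash function with $k$-bit output. Except with probability $2^k/k!$, every fiber of $\pi$ has fewer than $k$ points. Fix such an $h$ as a public parameter. Then $\pi$ is one-way: given $\pi(z)$, the point $z$ is uniform in its fiber, so a successful inverter returns $z$ itself with probability at least $1/k$.

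For $s\in\mathbb F_2^k$, define
$$\rho_s=\mathbb E_{A,\sigma}\ |A,s+A\sigma\rangle\langle A,s+A\sigma|\otimes|\phi_\sigma\rangle\langle\phi_\sigma|\otimes|-\rangle\langle-| ,$$
where $A$ is a uniform invertible $k\times k$ matrix and $\sigma$ is a uniform nonzero vector. We call the first register the *key*.

**Theorem 5.1.** *Under the assumption above, the following hold.*

1. *For $\epsilon\in(0,1]$, the string $s$ is learnable from $O(k^3/\epsilon^2)$ copies of $\rho_s$ by a non-interactive $\epsilon$-LDP protocol. Each party uses single-qubit measurements and polynomial-time processing. At $\epsilon=3\ln k$, there is such a protocol with $4k$ parties and a polynomial-time curator.*
2. *No learner, even one with unbounded computation, recovers a uniform $s$ with non-negligible probability from polynomially many queries of polynomial circuit size and inverse-polynomial tolerance.*

*Proof.* For Part 1, a party reads its key $(A,u)$ and runs Algorithm 1 with $K=8k$. Before Step 4, it replaces $r=(a_0,b)$ by $(a,\,b+a\cdot u)$, where $A^{\mathsf T}a=a_0$. If $A$ is singular, it sets $r=\bot$. For invertible $A$ this replacement is a bijection, so the operator bounds of Lemma 3.1 still hold.

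On input $\rho_s$ we always have $r\ne\bot$, and
$$b+a\cdot u=a\cdot(A\sigma+u)=a\cdot s .$$
The vector $a$ is uniform over the nonzero strings unless $a_0=0$, which has probability at most $k2^{-k}$. Thus (4) holds, and the curator of Theorem 3.1 succeeds with $p=\Omega(\epsilon/k)$.

At $\epsilon=3\ln k$, all $4k$ parties release $r$ with probability $1-O(1/k)$. Their equations fail to determine $s$ with probability at most $2^k(5/8)^{4k}$, so Gaussian elimination suffices.

For Part 2, let $M$ be a query of polynomial circuit size, and put $t(s)=\mathrm{Tr}(M\rho_s)$. We construct an inverter for $\pi$ with success probability at least $(\mathrm{Var}\,t/50)^2$. The variance must then be negligible, and Lemma A.1 applies.

Let $M_{A,u}$ be the compression of $M$ to key $|A,u\rangle$ and label $|-\rangle$, and set it to zero for singular $A$. From now on, $A$ is uniform over all matrices and $u,v,w,\sigma$ are uniform vectors. Define
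$$F_v=\mathbb E_{A,u,w}\,M_{A+wv^{\mathsf T},u}M_{A,u},\qquad S=\mathbb E_{\sigma,v}(-1)^{\sigma\cdot v}\langle\phi_\sigma|F_v|\phi_\sigma\rangle .$$

*Lower bound on $S$.* For a binary matrix $Y$, consider the Fourier coefficient
$$|g_{\sigma,u}(Y)\rangle=\mathbb E_A(-1)^{\mathrm{Tr}(Y^{\mathsf T}A)}M_{A,u}|\phi_\sigma\rangle .$$
Parseval's identity and averaging over $w$ give
$$\langle\phi_\sigma|F_v|\phi_\sigma\rangle=\mathbb E_u\sum_{Y:\,Yv=0}\|g_{\sigma,u}(Y)\|_2^2 .$$
In $S$, the matrix $Y$ therefore has weight $\mathbb E_v(-1)^{\sigma\cdot v}\mathbf 1[Yv=0]$. This is a character sum over a subspace, so it is nonnegative. It equals $1/2$ when $Y=\alpha\sigma^{\mathsf T}$ with $\alpha,\sigma\ne0$.

Let $\gamma>0.288$ be the probability that $A$ is invertible. Substituting $u=s+A\sigma$ in $\widehat t(\alpha)=\mathbb E_s(-1)^{\alpha\cdot s}t(s)$ gives
$$\gamma\,\widehat t(\alpha)=\mathbb E_{\sigma\ne0,\,u}(-1)^{\alpha\cdot u}\langle\phi_\sigma|g_{\sigma,u}(\alpha\sigma^{\mathsf T})\rangle .$$
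By Jensen's inequality,
$$S\ge\tfrac12(1-2^{-k})\,\gamma^2\sum_{\alpha\ne0}\widehat t(\alpha)^2\ge\frac{\mathrm{Var}\,t}{50}.$$

*The inverter.* Given a challenge $y\sim\mu$, prepare $|\phi_0\rangle$ and measure the value of $\pi$. This produces $y_0\sim\mu$ and the state $|\chi_{y_0}\rangle$. Put $v=y+y_0$ and sample $A,u,w$.

Implement the query as a unitary $U$ followed by a Pauli $Z$ measurement of one output qubit. Apply $U^\dagger ZU$ twice to the data, first with key $(A,u)$ and then with key $(A+wv^{\mathsf T},u)$. Use fresh key, label and ancilla registers each time. Finally, measure the data and decode $z$ from $\Gamma z$.

When both matrices are invertible, the component in which all these registers return to their initial states is $M_{A+wv^{\mathsf T},u}M_{A,u}|\chi_{y_0}\rangle$. By Jensen's inequality, the probability of finding a preimage of $y$ is at least
$$P=\sum_{y,y_0}\mu(y)\mu(y_0)\,\big|\langle\chi_y|F_{y+y_0}|\chi_{y_0}\rangle\big|^2 .$$
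On the other hand, expanding $S$ with (3) gives
$$S=2^{-k}\sum_{y,y_0}\sqrt{\mu(y)\mu(y_0)}\;\langle\chi_y|F_{y+y_0}|\chi_{y_0}\rangle .$$
This sum has at most $4^k$ terms, so Cauchy–Schwarz gives $P\ge S^2$. ∎

## Appendix A. From variance bounds to learning lower bounds

The following argument is standard; see [4] for the QSQ case.

**Lemma A.1.** *Let $s$ be random, and suppose that every allowed query satisfies $\mathrm{Var}_s\mathrm{Tr}(M\rho_s)\le V$. Suppose also that every fixed output is correct with probability at most $\beta$.*

1. *Against some valid oracle, a learner making $q$ allowed queries of tolerance at least $\tau$ succeeds with probability at most $\beta+qV/\tau^2$.*
2. *Suppose that $m$ parties sequentially measure one copy each and send at most $b$ bits. If every $\pm1$-valued function of a party's message defines an allowed query, the protocol succeeds with probability at most $\beta+m\sqrt{2^bV}$.*

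*Proof.* Let $\bar\rho=\mathbb E_s\rho_s$. For Part 1, the oracle answers $\mathrm{Tr}(M\bar\rho)$ whenever this is valid, and answers exactly otherwise. Fix the learner's coins. The answers $\mathrm{Tr}(M\bar\rho)$ lead to a fixed list of queries and a fixed output. By Chebyshev's inequality, the actual run departs from this one with probability at most $qV/\tau^2$.

For Part 2, replace the parties' states by $\bar\rho$ one at a time, starting with the first. Once the earlier states have been replaced, the next party's POVM $(M_w)$ is independent of $s$. Averaging the variance bound for $\sum_w\pm M_w$ over independent signs gives
$$\sum_w\mathrm{Var}_s\mathrm{Tr}(M_w\rho_s)\le V .$$
There are at most $2^{b+1}$ messages. The next replacement therefore changes the joint distribution of $s$ and the transcript by at most
$$\frac12\sum_w\sqrt{\mathrm{Var}_s\mathrm{Tr}(M_w\rho_s)}\le\sqrt{2^bV}$$
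in total variation. After $m$ replacements, the output is independent of $s$. ∎
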